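# UNIVERSAL FIXED-WIDTH STOPPING RULES: A SHARP THRESHOLD ON THE NORMING, WITH APPLICATIONS TO STOCHASTIC APPROXIMATION

Claude

*Autonomous unpublished manuscript*

AMS subject classification: Primary 62L12; Secondary 62L20, 60F17.

Keywords and phrases: random indices, unknown rate, bias correction, multistage sampling, mode estimation.

## ABSTRACT

Suppose that $n^{\kappa}e^{\ell(\log n)}(X_n-\theta)$ has a regular limit law, satisfies Anscombe's condition and is ergodic in logarithmic time. The rate, the bias and the limit law are unknown. We seek one stopping rule that sees only a single run $X_1,X_2,\dots$ and gives a confidence ball of prescribed radius. Its asymptotic coverage should be exact, and its sample size should be equivalent in probability to the fixed size needed when the norming and limit law are known.

For $g$ decreasing to zero, we prove that such a rule exists for the class $\ell'=O(g)$ if and only if $g(s)=O(s^{-c})$ for some $c>0$. For $g(s)=s^{-c}$, $0<c<1$, exactly $[1/c]+2$ stages of sampling are needed. With independent restarts, a regular limit law under any regularly varying norming of positive index suffices for exact asymptotic coverage at a cost of the right order. The results apply to stochastic approximation with bias, heavy tails or long memory, and repair a sequential interval for the mode.

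## §1. Introduction and Summary

A stochastic approximation (SA) algorithm

$$X_{n+1}=X_n-n^{-1}\{f(X_n)+\xi_n\}\tag{1.1}$$

estimates the root $\theta$ of $f$ but does not say when to stop. Since Anscombe (1952) and Chow and Robbins (1965), the usual remedy has had three steps: find the limit law, estimate its parameters, and show that the law persists at a random index.

Frees (1983) followed this route for noise $\xi_n$ that contains a bias, and applied it to the mode of a density. The second step is the fragile one. In his simulations with nonzero bias, nominal 95% intervals covered at most about 65% of the time. We show in §6 that this failure persists in the limit.

We ask whether the second step can be done once and for all. Can a rule that watches only the estimates, knowing nothing about how they are produced, stop as well as a statistician who knows their rate, bias and limit law? Write the norming as $n^\kappa e^{\ell(\log n)}$. Assume a regular limit law, Anscombe's condition and an ergodicity condition (A1–A4 below). The answers are as follows.

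1. For each $c>0$, one rule has exact asymptotic coverage and is efficient whenever $\ell'(s)=O(s^{-c})$ (Theorem 3.1). A single three-stage rule handles all normings $n^\kappa(\log n)^\gamma$.
2. This threshold is sharp. Suppose a decreasing envelope for $\ell'$ is not $O(s^{-c})$ for any $c>0$. Then no rule achieves, throughout the class, even coverage above $1/2$ with a sample size of the right order (Theorem 3.2).
3. For the envelope $s^{-c}$, $0<c<1$, our rule uses the fewest possible stages (Theorem 3.3).

The obstruction in the second result comes from having only one run. With independent restarts, the envelope, Anscombe's condition and ergodicity can all be dropped. Coverage remains exact, and the loss of efficiency vanishes as a tuning parameter grows (Theorem 4.1). Section 5 verifies the assumptions for (1.1), and §6 treats the mode.

The general theory of Glynn and Whitt (1992) requires a functional limit theorem with known rate and known standardized limit, together with a strongly consistent scale estimator. Dong and Glynn (2019) avoid that estimator by using standardized time series. The closest work is Blanchet, Glynn and Yang (2026), who allow an unknown limit and an arbitrary slowly varying factor. They require:

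- a joint functional limit theorem with a matching scaling process;
- a separate assumption excluding premature stopping;
- a known bound on the rate;
- independent copies of the simulation.

Their normalized stopping time has, in general, a random limit. For limit laws satisfying A2, Theorem 4.1 removes the first three requirements. Under its own assumptions, Theorem 3.1 removes all four and adds efficiency.

Several of our tools come from earlier work. Multistage sampling is due to Stein (1945) and Hall (1981). Learning a limit law and an unknown rate from smaller samples is the idea of subsampling; see Politis and Romano (1994), Bertail, Politis and Romano (1999) and McElroy and Politis (2007). Averaging one path in logarithmic time comes from almost sure central limit theory (Brosamler (1988); for SA, Pelletier (1999)). Thangavelu (2005) used such averages to estimate quantiles. Glynn and Whitt showed that premature stopping can defeat their own rule when the scale estimator is only weakly consistent, whereas Theorem 3.2 applies to every rule.

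All limits here are pointwise in the underlying model, and efficiency is proved in probability, not in mean. Logarithmic averages converge slowly, so we make no claim about moderate sample sizes.

## §2. Notation and Assumptions

Let $X_1,X_2,\dots$ be random vectors in $R^p$, let $\theta\in R^p$, and fix $\alpha\in(0,1/2)$. Write $[\cdot]$ for the integer part, $\Rightarrow$ for weak convergence and $\mathbb B(b,r)$ for a closed Euclidean ball. Function spaces carry the $J_1$-topology.

A *norming* is a function $a(x)=\exp\psi(\log x)$, where

$$\psi(s)=\kappa s+\ell(s),\qquad \kappa>0,\qquad \ell \text{ is Lipschitz},\qquad \ell'(s)\to0 .$$

By Karamata's representation, every regularly varying sequence of positive index is asymptotic to a norming. In logarithmic time, put

$$x(s)=X_{[e^s]},\qquad Y(s)=e^{\psi(s)}\{x(s)-\theta\}.$$

**A1.** For some norming $a$, $a(n)(X_n-\theta)\Rightarrow W$. Denote the law of $W$ by $L$.

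**A2.** $L$ gives mass zero to every sphere. Among balls of mass at least $1-\alpha$, exactly one, $\mathbb B(b,\rho)$, has the smallest radius. Also, $L(\mathbb B(b,r))>1-\alpha$ for $r>\rho$.

**A3** (Anscombe). For every $\varepsilon>0$,
$$\lim_{\delta\to0}\limsup_{n\to\infty} P\Big(\max_{|k-n|\le\delta n}a(n)|X_k-X_n|>\varepsilon\Big)=0 .$$

**A4.** For every bounded Lipschitz $h$,
$$\lim_{T\to\infty}\limsup_{s\to\infty}\operatorname{Var}\Big\{T^{-1}\int_s^{s+T}h(Y(t))\,dt\Big\}=0 .$$

For a positive nonincreasing function $g$ tending to zero, let $\mathcal C(g)$ be the class of sequences that satisfy A1–A4 with $\ell'=O(g)$.

Under A2, $\rho>0$ and $L(\mathbb B(b,\rho))=1-\alpha$. For small $d$, define $n_d$ by

$$a(n_d)=\rho/d .$$

To first order, this is the smallest fixed sample size at which a ball of radius $d$ about a deterministic translate of $X_n$ has limiting coverage $1-\alpha$.

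A *procedure* specifies, for each $d>0$, a stopping time $N_d$ and a center $\hat\theta_d$ computed from $X_1,\dots,X_{N_d}$. Independent randomization is allowed. The procedure is *exact* if $P(|\hat\theta_d-\theta|\le d)\to1-\alpha$ as $d\to0$. It is *efficient* if $N_d/n_d\to1$ in probability. It has *$J$ stages* if there are sizes $N^{(1)}\le\dots\le N^{(J)}=N_d$ such that $N^{(1)}$ does not depend on the data and $N^{(j+1)}$ is determined by the first $N^{(j)}$ terms.

Remarks: A2 holds for every nondegenerate normal law, whatever its mean. On the line it holds for every positive, continuous, strictly unimodal density.

A4 cannot simply be omitted. If $X_n=\zeta/\sqrt n$ with $\zeta$ either $N(0,1)$ or $N(0,4)$, the two laws of the path are equivalent while $n_d$ differs by a factor of four. No procedure is efficient for both. The next lemma gives two sufficient conditions for A4.

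**Lemma 2.1**

(a) *Suppose $a(n)(X_{[nt]}-\theta)\Rightarrow Z(t)$ in $D(0,\infty)$, where $e^{\kappa s}Z(e^s)$ is stationary and ergodic. Then A1, A3 and A4 hold.*

(b) *If each $X_n$ is a symmetric function of the first $n$ terms of an i.i.d. sequence, then A4 holds.*

Proof: (a) By stationarity, $Z$ has no fixed discontinuity. This gives A1 and A3. As $s\to\infty$, $Y(s+\cdot)$ converges weakly to the stationary process. The variance in A4 therefore converges to that of an ergodic average, which vanishes as $T\to\infty$.

(b) Condition a symmetric function of $n$ observations on the first $m$. This multiplies the variance of its $k$th Hoeffding (1948) component by $\binom mk/\binom nk\le m/n$, for $k\ge1$. Hence $|\operatorname{Cov}(h(Y(s)),h(Y(t)))|\le2\|h\|_\infty^2e^{-|t-s|/2}$. ‡

## §3. Stopping a Single Run

For an interval $I$, let $\operatorname{med}I$ be the coordinatewise lower median of $x(s)$ when $s$ is uniform on $I$. For a probability law $\mu$, let $r(\mu)$ be the least radius of a ball of $\mu$-mass at least $1-\alpha$. Let $b(\mu)$ be the lexicographically first center of such a ball.

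Fix an integer $K\ge2$ and put

$$u=\log(1/d),\qquad v=u/\log u,\qquad w_j=u^{1-j/K}\quad(1\le j\le K).$$

The procedure $\mathcal R_K$ samples up to logarithmic times $t_0,\dots,t_K$, so it has $K+1$ stages.

*Stage 0.* Take $t_0=3v$. Let $\hat\kappa$ be the median, over $s\in[v,2v]$, of
$$-s^{-1}\log\big|x(s)-\operatorname{med}[2v,3v]\big| .$$
Put $s_0=u/\hat\kappa$.

*Stage $j$, $1\le j\le K-1$.* Take $t_j=s_{j-1}-w_j$. For $s$ uniform on $[t_j-2w_j,\,t_j-w_j]$, form
$$R_j(s)=e^{\hat\kappa(s-t_j)}\{x(s)-\operatorname{med}[t_j-w_j,t_j]\}.$$
If $j<K-1$, let $r_j$ be the median of $|R_j(s)|$. If $j=K-1$, let $\mu$ be the law of $R_j(s)$ and put $r_j=r(\mu)$. In both cases set
$$s_j=t_j+\hat\kappa^{-1}\log(r_j/d).$$

*Stage $K$.* Take $t_K=s_{K-1}$ and report
$$N_d=[e^{t_K}],\qquad \hat\theta_d=X_{N_d}-d\,b(\mu)/r(\mu).$$

If $\hat\kappa\notin(0,\infty)$, a quantity is undefined, or $t_j<t_{j-1}$, stop at once and report the current estimate.

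**Theorem 3.1**

*Assume A1–A4 and $\ell'(s)=O(s^{-c})$ for some $c>1/K$. Then $\mathcal R_K$ is exact and efficient.*

We first prove two lemmas.

**Lemma 3.1**

*Assume A1 and A4. Let $w\to\infty$ and $t^\circ\ge3w$ be nonrandom, and let $t=t^\circ+o_p(w)$. For $s$ uniform on $[t-2w,t-w]$, the law of*
$$\tilde Y(s)=e^{\psi(s)}\{x(s)-\operatorname{med}[t-w,t]\}$$
*converges weakly to $L$, in probability.*

Proof: Fix a bounded Lipschitz $h$. Since $Y(s)\Rightarrow W$, A4 gives
$$\varepsilon(T):=\limsup_{s\to\infty}\Big\|T^{-1}\int_s^{s+T}h(Y(y))\,dy-Eh(W)\Big\|_{2}\to0\qquad(T\to\infty).$$
Cut $[t^\circ-2w,t^\circ-w]$ into blocks of length $T$ and one shorter piece. By Minkowski's inequality, the average of $h(Y)$ over this interval is asymptotically within $\varepsilon(T)$ of $Eh(W)$ in $L^2$.

Since $T$ and $h$ are arbitrary, the empirical law of $Y$ on the interval converges to $L$ in probability. The same holds on $[t^\circ-w,t^\circ]$. Replacing $t^\circ$ by $t$ changes both empirical laws by $o_p(1)$ in total variation.

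Choose $C$ with $P(|W|<C)>1/2$. With probability tending to one, $|x(s)-\theta|\le Ce^{-\psi(t-w)}$ on more than half of $[t-w,t]$. Each coordinate of $\operatorname{med}[t-w,t]-\theta$ then obeys the same bound. Since $\psi'\ge\kappa/2$ eventually,
$$|\tilde Y(s)-Y(s)|\le\sqrt p\,Ce^{-\kappa\sqrt w/2}\qquad\text{for } t-2w\le s\le t-w-\sqrt w .$$
The remaining values of $s$ form a vanishing fraction of the interval. ‡

**Lemma 3.2**

*Assume A2. If $\mu_k\Rightarrow L$, then $(b(\mu_k),r(\mu_k))\to(b,\rho)$.*

Proof: For $r>\rho$, eventually $\mu_k(\mathbb B(b,r))>1-\alpha$. Thus $\limsup r(\mu_k)\le\rho$, and tightness keeps the centers bounded. By the portmanteau theorem, any limit point $(b',r')$ satisfies $L(\mathbb B(b',r'+\varepsilon))\ge1-\alpha$ for all $\varepsilon>0$, and hence for $\varepsilon=0$. By A2, $(b',r')=(b,\rho)$. ‡

Proof of Theorem 3.1: We may take $1/K<c<1$, so that $\ell(s)=O(s^{1-c})$. Apply Lemma 3.1 with $t=3v$ and $w=v$. The quantity whose median is $\hat\kappa$ equals
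$$\kappa+\ell(s)/s-s^{-1}\log|\tilde Y(s)| .$$
Since $P(W=0)=0$, there is a constant that, with probability tending to one, bounds $|\log|\tilde Y(s)||$ on more than half of $[v,2v]$. Thus $\hat\kappa-\kappa=O_p(v^{-c})$, and

$$\eta:=\operatorname*{ess\,sup}_{s\ge v}|\psi'(s)-\hat\kappa|=O_p(v^{-c})=o_p(u^{-1/K}).\tag{3.1}$$

In particular, $\eta w_j=o_p(w_{j+1})$.

Let $s^*=\log n_d$, so that $\psi(s^*)=u+\log\rho$ and $s^*=u/\kappa+O(u^{1-c})$. We prove by induction that

$$s_{j-1}-s^*=o_p(w_j),\qquad j=1,\dots,K.\tag{3.2}$$

For $j=1$ this holds because $s_0-s^*=O_p(uv^{-c})$.

Suppose (3.2) holds for some $j\le K-1$. Then $t_j=s^*-w_j+o_p(w_j)$, so Lemma 3.1 applies with $t=t_j$ and $w=w_j$. With probability tending to one, the window lies in $[v,\infty)$, and on it

$$e^{\psi(t_j)}R_j(s)=e^{\Delta(s)}\tilde Y(s),\qquad |\Delta(s)|\le2\eta w_j,\tag{3.3}$$

where $\Delta(s)=\psi(t_j)-\psi(s)-\hat\kappa(t_j-s)$. Put $\delta_j=\log(e^{\psi(t_j)}r_j/\rho)$. The definition of $s_j$ gives

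$$\hat\kappa(s_j-s^*)=\delta_j+\{\psi(s^*)-\psi(t_j)-\hat\kappa(s^*-t_j)\}.$$

The term in braces is bounded by $\eta|s^*-t_j|=o_p(w_{j+1})$. It remains to bound $\delta_j$.

If $j<K-1$, then (3.3) and the median argument used for $\hat\kappa$ give $|\delta_j|\le2\eta w_j+O_p(1)$. This is $o_p(w_{j+1})$ because $w_{j+1}\to\infty$.

If $j=K-1$, then $w_{j+1}=1$ and $\sup|\Delta|=o_p(1)$. By (3.3) and the two lemmas,

$$e^{\psi(t_{K-1})}\big(b(\mu),r(\mu)\big)\to(b,\rho)\quad\text{in probability}.\tag{3.4}$$

Hence $\delta_j=o_p(1)$, and (3.2) is proved. The same estimates show that the exceptional stopping clause is used with vanishing probability.

For $j=K$, (3.2) says that $N_d/n_d\to1$ in probability. By A1 and A3, $a(n_d)(X_{N_d}-\theta)\Rightarrow W$. With (3.4),
$$(\hat\theta_d-\theta)/d\Rightarrow(W-b)/\rho .$$
By A2 the coverage tends to $1-\alpha$. ‡

Our main result is that this restriction on $\ell'$ is the right one.

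**Theorem 3.2**

*Let $g$ be positive, nonincreasing and tending to zero. The following are equivalent.*

(i) *$g(s)=O(s^{-c})$ for some $c>0$.*

(ii) *Some procedure is exact and efficient for every sequence in $\mathcal C(g)$.*

(iii) *Some procedure satisfies $\liminf_{d\to0}P(|\hat\theta_d-\theta|\le d)>1/2$ and $N_d=O_p(n_d)$ for every sequence in $\mathcal C(g)$.*

*If (i) fails, then (iii) fails even on the subclass where $\kappa=1/2$ and $a(n)(X_{[nt]}-\theta)\Rightarrow B(t)/t$ in $D(0,\infty)$, with $B$ a standard Brownian motion.*

Proof: Theorem 3.1 shows that (i) implies (ii), and (ii) implies (iii). Suppose (i) fails, and fix a procedure. We construct a sequence in the subclass, and radii $d_k\to0$, such that

$$P\big(|\hat\theta_{d_k}-\theta|\le d_k,\ N_{d_k}\le k\,n_{d_k}\big)\le1/2\qquad\text{for all }k.\tag{3.5}$$

This contradicts (iii). The idea is that a procedure which responds to a true gain in precision must also respond to a rare imitation of one.

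Take

$$X_n=m(\log n)+\exp\{-\ell(\log n)-\chi(\log n)\}\,B(n)/n .\tag{3.6}$$

Here $m$ and $\ell$ are nonrandom, $\ell$ is nondecreasing, and $\chi$ is random and independent of $B$. All three vanish at $T_0=0$.

*Step $k$ of the construction.* Suppose they are defined on $[0,T_{k-1}]$, with terminal values $m_{k-1}$, $h$ and $0$. Choose $t=T_k\ge2T_{k-1}+10$ so that $\gamma=g(t)$ satisfies
$$\gamma\le1/k,\qquad(5/\gamma)^{k+1}\le t/2 .$$
This is possible because $g\to0$ while $t^{1/(k+1)}g(t)$ is unbounded. Put $d_k=\rho e^{-t/2-h}$, so that $d_k\le e^{-5}d_{k-1}$ for $k\ge2$. For $i=1,\dots,k$, put
$$D_i=(5/\gamma)^i,\qquad J_i=[\,t-D_i-D_i/\gamma,\ t-D_i/2\,].$$
These intervals are disjoint, lie in $(t/2,t)$, and have length at least $D_1\ge5k$.

Let $\varphi_i$ vanish up to the left end of $J_i$, rise with slope $\gamma/2$ until time $t-D_i$, and equal $D_i/2$ thereafter. The *$i$th continuation* sets $\ell=h+\varphi_i$, $\chi=0$ and $m=m_{k-1}$ on $(T_{k-1},t]$. Let $p_i$ be the probability, under this continuation, of
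$$E_i=\{\log N_{d_k}\le t-D_i/2,\ |\hat\theta_{d_k}-m_{k-1}|\le2d_k\}.$$
This event involves the path only up to the right end of $J_i$.

*Case 1: some $p_i\le1/2$.* Adopt that continuation.

*Case 2: every $p_i>1/2$.* Draw $I$ uniformly from $\{1,\dots,k\}$, independently of everything else. On $(T_{k-1},t]$ set $\ell=h$ and $\chi=\varphi_I1_{J_I}$. Let the first coordinate of $m$ jump upward by $4d_k$ at time $t-D_1/4$.

This completes the construction. The limit $\theta=\lim m(s)$ exists, and $|\theta-m_k|\le4\sum_{j>k}d_j<d_k$.

*Proof of (3.5).* In Case 1, $\psi(t-D_i)=t/2+h$, so $n_{d_k}=e^{t-D_i}$ and $kn_{d_k}\le e^{t-D_i/2}$. Also $m_k=m_{k-1}$. The event in (3.5) is therefore contained in $E_i$.

In Case 2, given $I=i$, the path agrees with the $i$th continuation up to the right end of $J_i$. Thus $|\hat\theta_{d_k}-m_{k-1}|\le2d_k$ with probability above $1/2$. Since $|\theta-m_{k-1}|\ge4d_k$, the ball then misses $\theta$.

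*Membership in the subclass.* Since $g$ is nonincreasing, $0\le\ell'\le g$. If the first jump of $m$ after time $s$ occurs at step $k$, then
$$e^{\psi(s)}|m(s)-\theta|\le e^{t/2+h-D_1/8}\cdot5d_k\le5\rho e^{-5k/8}.$$
If there is no later jump, $m(s)=\theta$. Hence $e^{\psi(s)}|m(s)-\theta|\to0$.

An interval of fixed length, far enough out, meets at most two of the intervals $J_i$. One belonging to step $k$ carries a nonzero $\chi$ with probability at most $1/k$. So $\chi$ vanishes on such an interval with probability tending to one. Brownian scaling in (3.6) now gives the stated functional limit, and Lemma 2.1(a) places the sequence in $\mathcal C(g)$. ‡

**Theorem 3.3**

*Let $g(s)=s^{-c}$ with $0<c<1$. The least number of stages of a procedure that is exact and efficient throughout $\mathcal C(g)$ is $[1/c]+2$.*

Proof: The procedure $\mathcal R_K$ with $K=[1/c]+1$ attains this number. Suppose that a procedure with $J=[1/c]+1$ stages is efficient throughout $\mathcal C(g)$. Procedures with fewer stages are included, since stages may be empty. Use (3.6) with $m=0$ and $\chi=0$, and put $\delta=4^{1-J}/2$.

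Suppose $\ell$ has been fixed on $[0,t']$, with terminal value $h$. Continue it provisionally as a constant. For large $t$, put
$$d=\rho e^{-t/2-h},\qquad\gamma=t^{-c},\qquad D_j=(\gamma/4)^{j-1}t/2 .$$
Then $n_d=e^t$, and $D_J\ge\delta$ because $(J-1)c\le1$. Efficiency gives $P(\log N^{(J)}>t-D_J)\to1$ as $t\to\infty$.

The law of $N^{(1)}$ is the same for every sequence. Efficiency for $X_n=n^{-5/2}B(n)$, which has $\kappa=2$, therefore gives $P(\log N^{(1)}\le t-D_1)\to1$. So for some $t>2t'+1$ and some $j<J$, the event
$$E=\{\log N^{(j)}\le t-D_j,\ \log N^{(j+1)}>t-D_{j+1}\}$$
has probability at least $1/(2J)$. It involves the path only up to time $t-D_j$.

Now let $\ell$ rise with slope $\gamma/2$ on $[t-D_j,\,t-D_j/2]$ and then stay constant until $t$. This leaves $P(E)$ unchanged but makes $n_d=\exp(t-2D_{j+1})$. On $E$ we then have $N_d/n_d\ge e^{\delta}$.

Repeating the construction indefinitely gives a sequence in $\mathcal C(g)$ for which the procedure is not efficient. ‡

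## §4. Stopping With Independent Restarts

Now allow the procedure to request independent copies of the sequence, a copy of length $n$ costing $n$. This is possible for any estimator computed from i.i.d. data. Let $C_d$ be the total cost.

**Theorem 4.1**

*For every integer $M\ge2$ there is a procedure with restarts that, under A1 and A2 alone, is exact and has $C_d=O_p(n_d)$. Moreover, for every $\varepsilon>0$,*
$$\lim_{M\to\infty}\limsup_{d\to0}P(|C_d/n_d-1|>\varepsilon)=0 .$$

Proof: For the analysis, rescale $a$ so that $\rho=1$. Every copy below is new. As before, $u=\log(1/d)$, and the procedure stops at once in degenerate cases.

*Step 1: shape and exponent.* Let $m_0=[e^{\sqrt u}]$. Take $m_0$ copies of $X_{m_0}$, subtract from each the same copy of $X_{m_0^2}$, and let $\mu$ be the empirical law of the differences. By A1 and Chebyshev's inequality, $\mu$ dilated by $a(m_0)$ converges to $L$ in probability.

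Let $\hat L$ be $\mu$ dilated by $1/r(\mu)$, and put
$$\hat b=b(\mu)/r(\mu),\qquad\hat\kappa=-\log r(\mu)/\log m_0 .$$
By Lemma 3.2, $(\hat L,\hat b,\hat\kappa)\to(L,b,\kappa)$ in probability. The cost is $2m_0^2=o(n_d)$.

*Step 2: the order of $n_d$.* Put $d'=e^Md$ and $s'=\log n_{d'}$. A *trial at level $i$* is the distance between two copies of $x(i)$. *Test $k$* passes if, for every $1\le j\le k/2$, the median of $2j+1$ trials at level $k-j$ is at most $d'e^{2\hat\kappa j}$.

Let $\hat k$ be the first integer $k\ge\sqrt u$ whose test passes. The total cost of these tests is at most a constant times $e^{\hat k}$. We claim that $\hat k-s'$ is tight as $d\to0$, with asymptotic bounds that do not depend on $M$.

We may condition on $\hat\kappa\in[.9\kappa,1.1\kappa]$ and assume that $\psi'$ lies in the same interval on $[\sqrt u/2,\infty)$. Fix $\eta\le1/100$. Since $L$ has no atoms, there is a constant $C_\eta$ with the following property. For all large $i$, a trial at level $i$, multiplied by $e^{\psi(i)}$, has logarithm outside $[-C_\eta,C_\eta]$ with probability at most $\eta$. The median $U_j$ of $2j+1$ such normalized trials then satisfies

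$$P(|\log U_j|>C_\eta)\le2^{2j+1}\eta^{j+1}\le2\eta\,25^{-j}.\tag{4.1}$$

Write $k=s'+D$. The $j$th comparison of test $k$ succeeds exactly when
$$\log U_j\le\psi(k-j)-\psi(s')+2\hat\kappa j .$$
For $D\ge0$ the right side is at least $.9\kappa D$. By (4.1), a test with $D\ge2C_\eta/\kappa$ passes with probability at least $1-\eta$.

For $D<0$ and $j\le|D|/4$, the right side is at most $-\kappa|D|/2$. Take $j=\min([|D|/4],[k/2])$. A test with $D\le-\max(4,3C_\eta/\kappa)$ then passes with probability at most $25^{-[|D|/4]}+25^{-[k/2]}$. Summed over $\sqrt u\le k\le s'-D_0$, these bounds are small when $D_0$ and $u$ are large. This proves the claim.

*Step 3: a Stein-type calibration.* Put $m=[e^{\hat k}]$. Let $S$ be the value of $r(\cdot)$ at the empirical law of $M$ copies of $X_m$. Let $S_M$ be the same statistic for $M$ independent draws from $L$, taken independent of $W$.

The statistic is continuous in the $M$ points, translation invariant and scale equivariant. Hence $a(m)S\Rightarrow S_M$. Since $(1-\alpha)M>1$, we have $S_M>0$ a.s.

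By A2, the distribution function $F$ of $|W/S_M-b|$ is continuous. Let $\hat q$ be the $(1-\alpha)$-quantile of the same expression computed with $(\hat L,\hat b)$ in place of $(L,b)$; division by zero gives $\infty$. By Step 1 and continuous mapping, $F(\hat q)\to1-\alpha$ in probability. In particular, $\hat q$ is tight in $(0,\infty)$.

Run one last copy, of length $N$, and report $\hat\theta_d$, where
$$N=1+[m(\hat qS/d)^{1/\hat\kappa}],\qquad\hat\theta_d=X_N-\hat b\,d/\hat q .$$
By Step 2, $S/d$ is tight in $(0,\infty)$. Regular variation gives

$$a(N)\,d=\hat q\,a(m)S\,(1+o_p(1)),\tag{4.2}$$

and therefore
$$\frac{\hat q\,(\hat\theta_d-\theta)}{d}=\frac{a(N)(X_N-\theta)}{a(m)S}-b+o_p(1).$$
The copies are new, and $m,N\to\infty$ in probability. So, conditionally on Steps 1 and 2, the numerator and denominator on the right converge jointly in law to $(W,S_M)$. The coverage is $EF(\hat q)+o(1)\to1-\alpha$.

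By (4.2), $N/n_d=(\hat q\,a(m)S)^{1/\kappa}(1+o_p(1))$, which is tight. As $M\to\infty$, $S_M\to1$ by Lemma 3.2, and every $(1-\alpha)$-quantile of $F$ tends to 1 by A2. The remaining cost is $o(n_d)+O(Me^{\hat k})$. Since $e^{s'}/n_d\to e^{-M/\kappa}$, Step 2 shows that this cost is $O_p(n_d)$ and is negligible in the iterated limit. ‡

## §5. SA Convergence Results

Return to (1.1) with $p=1$. Let $S_n=\xi_1+\dots+\xi_n$, and let $a$ be a norming.

**B1.** $X_n\to\theta$ a.s., $f(\theta)=0$, and $f'(\theta)=G>\kappa$.

**B2.** $H_n(t):=a(n)S_{[nt]}/n\Rightarrow H(t)$ in $D[0,\infty)$. Also, $a(n)|S_n|/n\le\Lambda Q_n$, where $\Lambda$ is a finite random variable, $Q_n\ge0$ and $\sup_nEQ_n<\infty$.

**B3.** $e^{(\kappa-1)s}H(e^s)$ is stationary, ergodic and integrable.

**Theorem 5.1**

*Assume B1–B3. Then $a(n)(X_{[nt]}-\theta)\Rightarrow Z(t)$ in $D(0,\infty)$, where*
$$Z(t)=-H(t)/t+(G-1)t^{-G}\int_0^ty^{G-2}H(y)\,dy ,$$
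*and A1, A3 and A4 hold. If the law of $Z(1)$ satisfies A2 and $\ell'(s)=O(s^{-c})$ with $c>1/K$, then $\mathcal R_K$ is exact and efficient.*

Proof: We use the standard partial summation argument; compare Ruppert (1982). Write $f(X_n)=G_n(X_n-\theta)$, where $G_n\to G$ a.s. Put $\bar S_n=S_n/n$ and $V_n=X_{n+1}-\theta+\bar S_n$. Then
$$V_n=(1-G_n/n)V_{n-1}+(G_n-1)\bar S_{n-1}/n .$$
With $\Pi_{k,n}=\prod_{j=k+1}^n(1-G_j/j)$, this gives
$$V_n=\Pi_{1,n}V_1+\sum_{k=2}^n\Pi_{k,n}(G_k-1)\bar S_{k-1}/k .$$

Fix $\kappa<\kappa'<G'<G$. Almost surely, $\Pi_{k,n}=O((k/n)^{G'})$ uniformly in $k\le n$. Also $a(n)/a(k)=O((n/k)^{\kappa'})$.

Restrict $t$ to a compact subset of $(0,\infty)$, and take $\delta$ small. The initial term contributes $o(1)$ to $a(n)V_{[nt]}$. The terms with $k\le\delta n$ contribute at most a fixed finite random variable times
$$\sum_{2\le k\le\delta n}k^{-1}(k/n)^{G'-\kappa'}Q_{k-1},$$
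and this sum has mean $O(\delta^{G'-\kappa'})$.

For $k>\delta n$, we have $\Pi_{k,[nt]}=(k/nt)^G(1+o(1))$ uniformly. These terms contribute
$$(G-1)t^{-G}\int_\delta^ty^{G-2}H_n(y)\,dy+o_p(1),$$
uniformly in $t$. Apply the continuous mapping theorem, and then let $\delta\to0$. The limiting integral converges at zero because $E|H(y)|=y^{1-\kappa}E|H(1)|$. This proves the weak convergence.

The process $e^{\kappa s}Z(e^s)$ is a shift-equivariant function of the process in B3, so it is stationary and ergodic. Lemma 2.1(a) and Theorem 3.1 finish the proof. ‡

Remarks: Under B1, the same three-stage rule $\mathcal R_2$ is exact and efficient in each of the following cases.

(1) *Biased noise*, as in Frees (1983). Let $\xi_n=n^{\tau-1/2}\beta_n+n^\tau\varepsilon_n$ with $0\le\tau<1/2$. Suppose that, almost surely, $\beta_n\to\beta$ and $\sum_{j\le t}\varepsilon_j=\sigma B(t)+O(t^{1/2-\epsilon})$, where $\sigma,\epsilon>0$. Put $\kappa=1/2-\tau$ and $a(n)=n^\kappa$. Partial summation gives $S_n=H(n)+o(n^{1-\kappa})$ a.s., with

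$$H(t)=\frac{\beta t^{1-\kappa}}{1-\kappa}+\sigma\int_0^ty^{1/2-\kappa}dB(y),\qquad Z(1)\sim N\Big(\frac{-\beta}{G-\kappa},\frac{\sigma^2}{2(G-\kappa)}\Big).\tag{5.1}$$

Take $Q_n=1+n^{\kappa-1}|H(n)|$. The remote past of the process in B3 is trivial by Blumenthal's zero-one law, which gives ergodicity. Thus Frees's assumption that consistent estimators of $\beta$, $\sigma$ and $G$ are available can be dropped, and $\tau$ need not be known.

(2) *Infinite variance.* Let the $\xi_n$ be i.i.d. and centered, with $P(\pm\xi_1>x)\sim c_\pm x^{-\nu}(\log x)^\gamma$, where $c_\pm>0$ and $1<\nu<2$. Then $a(n)=n^{1-1/\nu}(\log n)^{-\gamma/\nu}$, and $H$ is a stable Lévy process. Truncation at $n/a(n)$ gives the moment bound in B2, and B3 follows as in (1). The law of $Z(1)$ is stable. Its density is positive, analytic and unimodal (Yamazato (1978)), so A2 holds.

(3) *Long memory.* For fractional Gaussian noise with Hurst index $1-\kappa$, $H$ is fractional Brownian motion. The process in B3 is Gaussian with covariance tending to zero, and $Z(1)$ is a nondegenerate normal variable.

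## §6. Mode Estimation Via SA

Let $\zeta_1,\zeta_2,\dots$ be i.i.d. with density $f$ and mode $\theta$, and fix an integer $r\ge2$. Let $k_1$ be a bounded kernel supported on $[-1,1]$, with $\int y^jk_1(y)\,dy=1_{\{j=1\}}$ for $0\le j<r$. From a fixed $X_1$, with $A,C>0$, define

$$X_{n+1}=X_n+\frac{A}{nc_n^2}\,k_1\Big(\frac{\zeta_n-X_n}{c_n}\Big),\qquad c_n=Cn^{-1/(2r+1)} .\tag{6.1}$$

Put $\kappa=(r-1)/(2r+1)$ and $m_r=\int y^rk_1(y)\,dy/r!$, and set
$$G=-Af''(\theta),\qquad\beta=-AC^{r-1}m_rf^{(r)}(\theta),\qquad\sigma^2=A^2C^{-3}f(\theta)\int k_1^2 .$$

**C1.** $f$ and $f^{(r)}$ are bounded, $f^{(r)}$ is continuous at $\theta$, $(x-\theta)f'(x)<0$ for $x\ne\theta$, and $G>\kappa$.

Under C1, $X_n\to\theta$ a.s. (Frees (1983, Lemma 4.1), after Fritz (1973)). Let $z=\Phi^{-1}(1-\alpha/2)$.

**Corollary 6.1**

*Assume C1. Applied to (6.1), the three-stage rule $\mathcal R_2$ is exact and efficient, with*
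$$n_d=\Big\{\frac{z\sigma}{d\sqrt{2(G-\kappa)}}\Big\}^{1/\kappa}.$$

This is the sample size that Frees aimed for. His own interval $I_n$ has center $X_n+n^{-\kappa}\beta_n'/(\hat G_n-\kappa)$ and half-length $z\hat\sigma_nn^{-\kappa}\{2(\hat G_n-\kappa)\}^{-1/2}$, where
$$\beta'_n=-AC^{r-1}m_r\,n^{-1}\sum_{j\le n}c_j^{-r-1}k_r\big((\zeta_j-X_j)/c_j\big).$$
Here $k_r$ is bounded and supported on $[-1,1]$, with $\int y^jk_r(y)\,dy=r!\,1_{\{j=r\}}$ for $0\le j\le r$. Lemma 4.3 of his report asserts that $\beta_n'\to\beta$. The next result shows that this fails in general.

**Proposition 6.2**

*Assume C1 and $\int k_1k_r=0$, and put $\omega=m_r^2\int k_r^2\big/\int k_1^2$. Then $\beta_n'\Rightarrow N(\beta,\omega\sigma^2/2)$. If $\hat G_n$ and $\hat\sigma_n$ are strongly consistent and $N_d/n_d\to1$ in probability, then*

$$P(\theta\in I_{N_d})\to2\Phi\Big(\frac{z}{\sqrt{1+\omega/(G-\kappa)}}\Big)-1 .\tag{6.2}$$

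Proof of Corollary 6.1: The recursion is (1.1) with regression function $-Af'$ and noise
$$\xi_n=Af'(X_n)-Ac_n^{-2}k_1\big((\zeta_n-X_n)/c_n\big).$$
By a change of variables and Taylor's formula, the conditional mean and variance of $\xi_n$ given the past are $n^{-\kappa}(\beta+o(1))$ and $n^{1-2\kappa}(\sigma^2+o(1))$ a.s. Both remainders are bounded by constants. The conditionally centered noise is $O(c_n^{-2})=o(n^{1-\kappa})$.

The martingale functional central limit theorem gives the convergence in B2, with $H$ as in (5.1). The moment bounds give $E|S_n|=O(n^{1-\kappa})$. Apply Theorem 5.1. ‡

Proof of Proposition 6.2: The $j$th summand in $\beta_n'$ has conditional mean tending to $f^{(r)}(\theta)$, and its size is $O(c_j^{-r-1})=o(j)$. Its conditional variance is asymptotic to
$$c_j^{-2r-1}f(\theta)\int k_r^2=j\,C^{-2r-1}f(\theta)\int k_r^2 .$$
The sum of these variances is of order $n^2$, so averaging does not remove the noise. Since $\int k_1k_r=0$, the conditional covariance of the summand with $\xi_j$ is $o(j^{1-\kappa})$.

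The bivariate martingale functional limit theorem and the proof of Theorem 5.1 now give
$$\big(n^\kappa(X_{[nt]}-\theta),\ \beta'_{[nt]}\big)\Rightarrow\big(Z(t),\ \beta+\sigma\sqrt{\omega/2}\,B'(t^2)/t\big),$$
where $B'$ is a Brownian motion independent of $Z$. The limit is continuous, so the convergence at $t=1$ persists at $N_d$. The error of the center, multiplied by $N_d^\kappa$, is therefore asymptotically normal with mean zero and variance
$$\frac{\sigma^2}{2(G-\kappa)}+\frac{\omega\sigma^2}{2(G-\kappa)^2}.$$
This gives (6.2). ‡

Remark: For $r=3$, Frees used $k_1(y)=1.5y$ and $k_3(y)=26.25(5y^3-3y)$. These kernels are orthogonal and give $\omega=5.25$. His Gamma density has $f''(\theta)=-12.511$, although it meets the sign condition in C1 only on its support. The table evaluates (6.2) at his parameter values, with nominal level .95. The last column is from his Table 7, with $X_1=1.5$ and $d=.05$.

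| $A$ | $C$ | Limit (6.2) | Reported coverage |
|---|---|---|---|
| .08 | .7 | .50 | .575 |
| .08 | 1.0 | .50 | .344 |
| .10 | .7 | .56 | .600 |
| .15 | 1.0 | .66 | .652 |

The report attributes this undercoverage to insufficient sample size. Under the assumptions of Proposition 6.2, undercoverage of this size remains as $d\to0$, while $\mathcal R_2$ attains the nominal level with an asymptotically equivalent number of observations.
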